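# On the Optimal Horizon Accuracy of Biased Reservoirs with a Known Bias Function

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A temporally biased reservoir is meant to give every recent time horizon a prescribed share of its $n$ slots. Random replacement achieves this only on average, with errors of order $\sqrt n$. We determine the best possible worst-case accuracy when the bias is known in advance. For every bias that a non-shrinking reservoir can realize in expectation, there is a deterministic replacement schedule under which every horizon with target count $H$ holds $H\pm O(\log(H+2))$ sample points at all times. This bound depends neither on $n$ nor on the stream length, whereas the best general discrepancy bound grows with the stream length. The schedule is precomputed and is not charged to the $n$ slots. For the memory-less bias, a cyclic table of $n$ entries gives error $O(\log n)$, and every policy has error $\Omega(\log n)$. Our schedules do not preserve individual inclusion probabilities, and in general they cannot. We construct a monotone bias, on an exponentially long stream, for which every $n$-slot reservoir with exact inclusion probabilities misses one horizon count by at least $n/4-1$ with probability close to one.

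## 1. INTRODUCTION

Classical reservoir sampling [11] treats all points of a stream alike, so the recent past is eventually crowded out. Aggarwal [1] proposed to make the inclusion probabilities follow a temporal bias function, and gave a simple replacement policy for the exponential, or memory-less, bias. Later methods handle other weights and decay functions [3, 4]. Their guarantees concern the sampling probabilities and the size of the sample.

A query or a mining algorithm, however, sees only the sample that was actually drawn. It needs that sample to contain the right number of points from each horizon. Under Algorithm 2.1 of [1], the number of sample points among the last $n$ arrivals is the number of occupied bins after $n$ balls are thrown into $n$ bins. Its standard deviation has order $\sqrt n$. We ask how small this error can be made, at all times and for all horizons, given that an evicted point never returns. Deterministic schedules have been designed for a few fixed retention patterns, with the aim of keeping the gaps between retained points small [7]. We consider counts and general biases.

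If each stream point is plotted at (arrival time, eviction time), the question becomes one of approximating a planar measure on quadrants. Aistleitner, Bilyk and Nikolov [2] showed that any planar measure of total mass $N$ can be approximated by $N$ points with error $O(\log^{3/2}N)$. Maga [5] recently obtained the optimal order $O(\log N)$ by a recursive sparsification of matrices. In our setting $N$ grows with the stream, so these bounds eventually exceed the reservoir size. For Lebesgue measure, suitable lattices have error logarithmic in the mass of the *query box* [9]. We prove quadrant bounds of this local kind for arbitrary doubly stochastic matrices. Our results are as follows.

- Let the target inclusion probabilities be known in advance and non-increasing in time, with a non-decreasing total of at most $n$. Then a deterministic $n$-slot schedule has error at most $2+4\log_2\max(2,H)$ on every horizon with target count $H$. For a finite stream it is computed with polynomially many arithmetic operations. For an infinite stream we prove that it exists.

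- Every doubly stochastic matrix can be rounded to a permutation so that each quadrant of mass $R$, anchored at a fixed corner of the matrix, has error $O(\log(R+2))$. This replaces the total mass in the bound of [5] by the mass of the query, at the cost of a larger constant.

- For the memory-less bias, the optimal error is $\Theta(\log n)$. It is attained on infinite streams with $O(n)$ words of memory and constant amortized time per point. For a truncated polynomial bias, the logarithm is necessary at every scale of $H$.

- For some monotone bias on an exponentially long stream, exact inclusion probabilities and a hard limit of $n$ slots together force an error of at least $n/4-1$.

Section 2 states the problem in terms of matrices. Section 3 proves the rounding theorem, and Section 4 turns it into schedules. Section 5 contains the lower bounds, and Section 6 concludes.

## 2. HORIZON COUNTS AND RESERVOIR SCHEDULES

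Throughout, $n\ge2$. A *reservoir with $n$ slots* is a sequence of sets with $S_0=\emptyset$, $S_t\subseteq S_{t-1}\cup\{t\}$ and $|S_t|\le n$.

**DEFINITION 2.1.** *A* profile *is an array $p(r,t)\in[0,1]$, $1\le r\le t$, that is non-increasing in $t$, and whose total $m(t)=\sum_{r\le t}p(r,t)$ is non-decreasing and at most $n$.*

The inclusion probabilities of any randomized reservoir that never shrinks form a profile. In particular, Algorithms 2.1 and 3.1 of [1] have the *memory-less profile*
$$p(r,t)=n\lambda(1-\lambda)^{t-r},\qquad 0<\lambda\le 1/n. \tag{1}$$
The bias functions of [1] are also non-decreasing in $r$. We call such profiles *monotone*. Our upper bounds do not need this property, and all our lower-bound examples have it.

For a horizon $0\le h\le t$, the actual count and the target count are
$$C(h,t)=|S_t\cap(t-h,t]|,\qquad H(h,t)=\sum_{t-h<r\le t}p(r,t).$$
The *horizon error* is $e(h,t)=C(h,t)-H(h,t)$. It governs the accuracy of the sample on an evolving stream, as the following form of Koksma's inequality shows.

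**OBSERVATION 2.1.** *If $|S_t|=m(t)$, then for any values $y_1,\dots,y_t$,*
$$\Big|\sum_{r\in S_t}y_r-\sum_{r\le t}p(r,t)y_r\Big|\le\max_h|e(h,t)|\cdot\sum_{r<t}|y_{r+1}-y_r|.$$

Indeed, summation by parts turns the difference on the left into $\sum_{h=1}^{t-1}e(h,t)(y_{t-h+1}-y_{t-h})$. A stream with one suitably placed change point attains equality.

We will record evictions in a non-negative $N\times N$ matrix $\mu$. Its rows stand for arrivals and its columns for departures. Let $\alpha(x)$ be the mass of the first $x$ rows and $\beta(t)$ the mass of the first $t$ columns. For a *corner* $(x,t)\in\{0,\dots,N\}^2$, put
$$R_\mu(x,t)=\sum_{r\le x,\ d>t}\mu_{rd},\qquad L_\mu(x,t)=\sum_{r>x,\ d\le t}\mu_{rd}.$$
These quantities satisfy
$$R_\mu(x,t)-L_\mu(x,t)=\alpha(x)-\beta(t). \tag{2}$$

**DEFINITION 2.2.** *A corner is* active *for $\mu$ if both $R_\mu$ and $L_\mu$ are positive there. The* width *of $\mu$ is the largest value of $R_\mu$ at an active corner, or $0$ if there is none. The matrix is* balanced *if every row sum and column sum is $0$ or $1$.*

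*A* rounding *of a balanced matrix $\mu$ is a 0/1 matrix $\pi$ with the same row and column sums, such that $R_\pi$ vanishes wherever $R_\mu$ does and $L_\pi$ vanishes wherever $L_\mu$ does. Its* error *at a corner is $|R_\pi-R_\mu|$, which equals $|L_\pi-L_\mu|$ by (2).*

We will see that a profile gives a balanced matrix of width at most $n$, however long the stream is.

## 3. ROUNDING WITH A WIDTH CONSTRAINT

Repeatedly halving the rows or the columns takes $\log N$ steps. We instead cut the matrix along a level curve of $R_\mu$, an idea related to shallow cuttings in computational geometry [6]. Such a cut can halve the width, and every corner is inactive for one of the two pieces.

The pieces have fractional row and column sums. These must be made integral without activating any new corner. Otherwise many pieces could contribute to the error at the same corner. The first lemma performs this repair.

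**LEMMA 3.1.** *Let $\mu\ge0$ have cumulative sums $\alpha,\beta$. Let $\varphi$ be a non-decreasing integer-valued function with $|\varphi(y)-y|\le1/2$. There is a matrix $\nu\ge0$ with cumulative sums $A=\varphi\circ\alpha$ and $B=\varphi\circ\beta$ such that:*

*(a) $R_\nu$ vanishes wherever $R_\mu$ does, and $L_\nu$ vanishes wherever $L_\mu$ does;*

*(b) $R_\nu-R_\mu$ and $L_\nu-L_\mu$ lie in $[-2,1]$ at every corner;*

*(c) the width of $\nu$ is at most that of $\mu$.*

PROOF. Spread each mass $\mu_{rd}$ uniformly over $(\alpha(r-1),\alpha(r)]\times(\beta(d-1),\beta(d)]$. Both marginals of the resulting measure are Lebesgue measure on $[0,s]$, where $s=\alpha(N)$. Let $G(u,v)$ be the measure of $(-\infty,u]\times(v,\infty)$, and put $G'(u,v)=G(u,v)-u+v$.

Both functions are 1-Lipschitz in each variable. The function $G$ is non-decreasing in $u$ and non-increasing in $v$, and the reverse holds for $G'$. At $(\alpha(x),\beta(t))$ they equal $R_\mu(x,t)$ and $L_\mu(x,t)$ respectively.

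For $u\le u'$ and $v\le v'$, write
$$\square f=f(u',v)+f(u,v')-f(u,v)-f(u',v').$$
Then $\square G'=\square G\ge0$, since this is the measure of a rectangle.

Suppose that $\square f\ge0$ and that $f$ is monotone in opposite directions in its two variables. The two values added in $\square f$ are then the largest and the smallest of the four, and their sum is at least that of the other two. Since $y\mapsto y^+=\max(y,0)$ is convex and non-decreasing, it follows that $\square(f^+)\ge0$.

Apply this first to $G'-1$. It shows that $(G'-1)^++u-v=\max(G-1,u-v)$ has non-negative $\square$. This function is non-decreasing in $u$ and non-increasing in $v$. A second application therefore gives $\square F\ge0$ for
$$F(u,v)=\max\{G(u,v)-1,\ u-v,\ 0\}.$$
Define $\nu_{rd}$ to be $\square F$ on the rectangle $[A(r-1),A(r)]\times[B(d-1),B(d)]$.

We have $A(0)=B(0)=0$ and $A(N)=B(N)=Z$, where $|Z-s|\le 1/2$. For $u,v\in[0,Z]$, the bound $G(u,v)\le\min(u,(s-v)^+)$ gives
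$$F(0,v)=F(u,Z)=0,\qquad F(u,0)=u,\qquad F(Z,v)=Z-v.$$
By telescoping, $R_\nu(x,t)=F(A(x),B(t))$, and $\nu$ has cumulative sums $A$ and $B$. With $G$ and $G'$ evaluated at $(A(x),B(t))$, equation (2) now gives
$$R_\nu=\max\{G-1,\ A-B,\ 0\},\qquad L_\nu=\max\{G'-1,\ B-A,\ 0\}.$$

The Lipschitz property gives $|G-R_\mu|\le1$ and $|G'-L_\mu|\le1$. Also $A-B\le\alpha-\beta+1\le R_\mu+1$, and likewise $B-A\le L_\mu+1$. This proves (b).

If $R_\mu=0$, then $G\le 1$ and $\alpha\le\beta$. Hence $A\le B$ and $R_\nu=0$. The argument for $L$ is symmetric, which proves (a).

A corner that is active for $\nu$ is active for $\mu$ by (a). At such a corner $R_\nu>\max(A-B,0)$, so $R_\nu=G-1\le R_\mu$. This proves (c). □

**LEMMA 3.2.** *Let $\mu$ be balanced with width at most $w$, and let $0\le k\le w$. There are balanced matrices $\nu_1$ and $\nu_2$, of widths at most $k$ and $w-k$, with the following properties. If $\pi_1,\pi_2$ are any roundings of $\nu_1,\nu_2$, then $\pi=\pi_1+\pi_2$ is a rounding of $\mu$. Moreover:*

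*(a) at a corner with $R_\mu\le k$, the error of $\pi$ is at most that of $\pi_1$ plus $2$, and $R_{\nu_1}\ge R_\mu-2$;*

*(b) at a corner with $R_\mu>k$, the error of $\pi$ is at most that of $\pi_2$ plus $2$, and $R_{\nu_2}\le R_\mu-k+1$.*

PROOF. Write $\mu=\mu_1+\mu_2$, where $\mu_1$ keeps the cells $(r,d)$ with $R_\mu(r-1,d)\le k$ and $\mu_2$ keeps the others. Recall that $R_\mu$ is non-decreasing in its first argument and non-increasing in its second.

If $R_\mu(x,t)\le k$, then every cell with $r\le x$ and $d>t$ belongs to $\mu_1$. Thus
$$R_\mu\le k\ \Longrightarrow\ R_{\mu_2}=0. \tag{3}$$
If $R_\mu(x,t)>k$, then every cell with $r>x$ and $d\le t$ belongs to $\mu_2$. In this case let $x'\le x$ be the least index with $R_\mu(x',t)>k$. All cells with $r\le x'$ and $d>t$ belong to $\mu_1$, and their mass exceeds $k$. Thus
$$R_\mu>k\ \Longrightarrow\ L_{\mu_1}=0\ \text{ and }\ R_{\mu_2}\le R_\mu-k. \tag{4}$$
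By (4), $\mu_1$ has width at most $k$. A corner that is active for $\mu_2$ is active for $\mu$, so (3) gives $k<R_\mu\le w$ there. By (4), $\mu_2$ has width at most $w-k$.

Apply Lemma 3.1 to $\mu_1$ with $\varphi_1(y)=\lfloor y+\frac12\rfloor$ and to $\mu_2$ with $\varphi_2(y)=\lceil y-\frac12\rceil$. This gives $\nu_1$ and $\nu_2$ with the required widths. Whenever $y+y'$ is an integer, we have $\varphi_1(y)+\varphi_2(y')=y+y'$. Hence $\nu_1+\nu_2$ has the row and column sums of $\mu$. Each $\nu_i$ has non-negative integer row and column sums, so it is balanced. By Lemma 3.1(a), $\pi_1+\pi_2$ is a rounding of $\mu$.

In case (a), equation (3) and Lemma 3.1(a) give $R_\mu=R_{\mu_1}$ and $R_\pi=R_{\pi_1}$. In case (b), equation (4) similarly gives $L_\mu=L_{\mu_2}$ and $L_\pi=L_{\pi_2}$. The remaining claims follow from Lemma 3.1(b) and (4). □

**THEOREM 3.1.** *Let $\mu$ be balanced with width at most $w$, where $w\ge2$. For each of the following bounds there is a rounding of $\mu$ whose error satisfies that bound at every corner:*

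*(i) $2\lceil\log_2w\rceil$;*

*(ii) $2+4\log_2\max(2,\ w-R_\mu(x,t))$;*

*(iii) $2+4\log_2\max(2,\ R_\mu(x,t))$.*

PROOF. (i) We show by induction on $j\ge1$ that width at most $2^j$ permits error at most $2j$. For $j=1$, match the non-zero rows to the non-zero columns in order. Then $R_\pi=(\alpha-\beta)^+$ and $L_\pi=(\beta-\alpha)^+$. By (2), this is a rounding with error $\min(R_\mu,L_\mu)\le2$. For $j>1$, use Lemma 3.2 with width bound $2^j$ and $k=2^{j-1}$.

(ii) We peel off bands of widths $4,8,16,\dots$. Start with $\mu^{(2)}=\mu$ and $w_2=w$. At stage $j\ge2$ we have a balanced matrix $\mu^{(j)}$ of width at most $w_j$. If $w_j\le2^j$, round it by (i) and stop. Otherwise apply Lemma 3.2 with $k=w_j-2^j$. Round $\nu_2$ by (i), with error at most $2j$, and continue with $\mu^{(j+1)}=\nu_1$ and $w_{j+1}=k$.

Fix a corner and put $h_j=w_j-R_{\mu^{(j)}}$. Say that the corner *passes* stage $j$ if a split is made and $h_j\ge2^j$. This is case (a) of Lemma 3.2. It adds at most $2$ to the error, and gives $h_{j+1}\le h_j-2^j+2\le h_j$.

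Let $j$ be the first stage that the corner does not pass. Its total error is at most
$$2(j-2)+(2+2j)=4j-2.$$
Either $j=2$, or $2^{j-1}\le h_{j-1}\le h_2=w-R_\mu$. Both cases give the bound.

(iii) At stage $j$, stop and use (i) if the width is at most $2^j$. Otherwise split with $k=2^j$, round $\nu_1$ by (i), and continue with $\nu_2$. Put $h_j=R_{\mu^{(j)}}$, and say that a corner passes if a split is made and $h_j>2^j$. Lemma 3.2(b) then gives $h_{j+1}\le h_j$, and the same count applies. □

Bound (iii) involves neither $w$ nor $N$, so it holds for every doubly stochastic matrix.

## 4. APPLICATION TO HORIZON QUERIES

**THEOREM 4.1.** *For every profile, on a finite or infinite stream, there is a deterministic, data-independent reservoir with $n$ slots such that*
$$|e(h,t)|\le2+4\log_2\max(2,H(h,t))\qquad\text{for all }h\le t.$$
*There is also one with $|e(h,t)|\le2\lceil\log_2n\rceil$ for all $h\le t$. Both evict at most one point per step and are full whenever $m(t)=n$. For a stream of length $T$, they can be computed from the entire profile with $\mathrm{poly}(T+n)$ arithmetic operations.*

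PROOF. First let the stream have length $T$. Represent the empty slots by dummy points $r=1-n,\dots,0$ with $p(r,t)=1-m(t)/n$, where $m(0)=0$. Put $p(r,t)=1$ for $t<r$. Define a matrix with rows $1-n,\dots,T$ and columns $1,\dots,T+n$ by
$$\mu_{rd}=\begin{cases}p(r,d-1)-p(r,d)&d\le T,\\ p(r,T)/n&d>T.\end{cases}$$
We index corners by these row and column labels.

The entries are non-negative, and each row sums to $1$. The sum of $p(r,t)$ over all rows is $n+T-t$, so each column also sums to $1$. For $t\le T$ we have $R_\mu(x,t)=\sum_{r\le x}p(r,t)$. If $x\ge t$, then $L_\mu(x,t)=0$, because $\mu_{rd}=0$ for $d<r$. If $x\le t$, then $R_\mu(x,t)\le n$. Hence $\mu$ has width at most $n$.

Take a rounding $\pi$ from Theorem 3.1 with $w=n$, and let point $r$ leave at the time $d$ for which $\pi_{rd}=1$. Leaving at time $r$ means that the point is not inserted. Since $L_\pi(t,t)=0$, no point leaves before it arrives. The error at $(t,t)$ is zero, so exactly $R_\mu(t,t)=n$ real or dummy points are present at time $t$. If $m(t)=n$, then $R_\mu(0,t)=0$, so no dummy is present. Finally,
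$$C(h,t)=n-R_\pi(t-h,t),\qquad H(h,t)=n-R_\mu(t-h,t).$$
The two bounds follow from Theorem 3.1(ii) and (i). The recursion makes $O(n)$ splits, each given by explicit formulas.

For an infinite stream, the valid schedules of each finite length form a finite non-empty set. Every prefix of a valid schedule is valid. König's lemma therefore gives an infinite valid schedule. □

For a general profile the schedule may be as long as the stream. In the memory-less case one short schedule can be reused forever, and for every $\lambda$.

**ALGORITHM 4.1.** *Compute the rounding $\pi$ of Theorem 3.1(i) for the matrix above, using profile (1) with $\lambda=1/n$ and $T=n$. Work in rounds of $n$ offered points. At the start of a round, label the $n$ occupants $1-n,\dots,0$ in arrival order. Initially they are all dummies. The $d$-th point offered in the round gets label $d$, and then the point whose label $r$ has $\pi_{rd}=1$ is discarded.*

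*To run at rate $\lambda\le1/n$, put $\kappa=\ln(1-\lambda)/\ln(1-1/n)$. Offer stream point $t$ if $\lfloor\kappa t\rfloor>\lfloor\kappa(t-1)\rfloor$, and skip it otherwise.*

**COROLLARY 4.1.** *For profile (1), Algorithm 4.1 has horizon error at most $6\lceil\log_2n\rceil+1$ at all times. After preprocessing, it uses $O(n)$ words and $O(1)$ amortized arithmetic operations per point.*

PROOF. Put $\theta=1-1/n$ and $E=2\lceil\log_2n\rceil$. First suppose $\kappa=1$. Let $O(x,t)$ count the occupants at time $t$ that arrived by time $x$, including dummies. The error on horizon $t-x$ has absolute value $|O(x,t)-n\theta^{t-x}|$. It is at most $E$ until the end of the round containing $x$.

Suppose $O(x,t)=j$ at the start of a later round. These are the $j$ oldest occupants, and $R_\mu(j-n,u)=j\theta^u$. Hence
$$|O(x,t+u)-j\theta^u|\le E\qquad(0\le u\le n).$$
Since $\theta^n\le1/2$, induction bounds the error by $2E$ at round boundaries, and so by $3E$ at all times.

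For general $\kappa$, the number of points offered in $(x,t]$ is within $1$ of $\kappa(t-x)$. We have $\theta^{\kappa(t-x)}=(1-\lambda)^{t-x}$. The function $n\theta^y$ changes by at most $1$ over any unit interval in $[0,\infty)$, so the error is at most $3E+1$. Relabeling costs $O(n)$ operations per round. □

## 5. LOWER BOUNDS

### 5.1 The Logarithm Is Necessary

The bounds in this subsection hold for every individual run of a reservoir. They therefore cover randomized and data-dependent policies. The proof adapts Schmidt's oscillation argument [8] (see also [10]) to discrete time and a non-uniform density.

**LEMMA 5.1.** *Let $\ell$ be a power of $4$ and let $t_0\ge\ell$. Suppose that $p(r,t-1)-p(r,t)\ge\delta\ge 0$ whenever $t_0-\ell<r\le t_0<t<t_0+\ell$. Suppose also that $C(\ell,t_0)\le J$, where $1\le J\le\ell$. Then*
$$\frac1\ell\sum_{t=t_0}^{t_0+\ell-1}\ \max_{h\le\min(2\ell,t)}|e(h,t)|\ \ge\ \frac{\delta\ell^2}{200J}\,\big(\lfloor\log_4J\rfloor-1\big).$$

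PROOF. Put $D(x,t)=-e(t-x,t)$ for integers $x\in[t_0-\ell,t_0]$. Divide this range into $4^j$ closed intervals of equal length, which we call the blocks of level $j$. The stream points of a block $[a,b]$ are those in $(a,b]$. Let $\mathrm{osc}(I,t)$ be the maximum minus the minimum of $D(\cdot,t)$ on $I$. Let $\omega_j$ be its average over the blocks of level $j$ and the $\ell$ times.

Fix $1\le j\le\lfloor\log_4J\rfloor-1$. Let a block $I$ of level $j$ have quarters $I_1,\dots,I_4$, and let $M_i(t)$ be the maximum of $D(\cdot,t)$ on $I_i$. Put $g=M_3-M_1$ and $g'=M_4-M_2$. Since $\max(M_1,M_3)=(M_1+M_3+|g|)/2$, we have
$$\mathrm{osc}(I)\ge\tfrac12\big(\mathrm{osc}(I_1)+\mathrm{osc}(I_3)+|g|\big).$$
The same holds for $I_2$, $I_4$ and $g'$. Averaging gives
$$\omega_j\ge\omega_{j+1}+\tfrac14\big(\mathrm{avg}\,|g|+\mathrm{avg}\,|g'|\big). \tag{5}$$

Consider a step in which no point of $I$ is evicted. For $x<x'$ in $I$, the increment of $D(x',\cdot)$ exceeds that of $D(x,\cdot)$ by at least $\delta(x'-x)$. Hence both $g$ and $g'$ increase by at least $\sigma=\delta\ell4^{-j-1}$.

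The evictions from $I$ cut the $\ell$ times into runs. On a run of $u$ times, pairing times from opposite ends gives
$$\sum|g|\ge\sigma\lfloor u^2/4\rfloor\ge\sigma(u^2-1)/4.$$
Over all blocks of level $j$ there are $Q\le4^j+J\le2J$ runs. Their total length is $U=4^j\ell\ge2Q$. By the Cauchy–Schwarz inequality,
$$\mathrm{avg}\,|g|\ge\frac{\sigma}{4U}\Big(\frac{U^2}{Q}-Q\Big)\ge\frac{3\sigma U}{16Q}\ge\frac{3\delta\ell^2}{128J}.$$
The same bound holds for $g'$. By (5), $\omega_j-\omega_{j+1}\ge3\delta\ell^2/(256J)$. Sum over $j$, and note that the average in the lemma is at least $\omega_1/2$. □

**THEOREM 5.1.** *For the memory-less profile (1), let $\ell$ be the largest power of $4$ not exceeding $1/\lambda$. For every reservoir with $n$ slots and every $t_0\ge\ell$, the average of $\max_h|e(h,t)|$ over $t_0\le t<t_0+\ell$ is at least $(\log_4n-3)/6400$.*

PROOF. Use Lemma 5.1 with $J=\min(n,\ell)>n/4$ and $\delta=n\lambda^2(1-\lambda)^{2\ell}$. Put $y=\lambda\ell\in(1/4,1]$. Since $\lambda\le 1/2$, we have $1-\lambda\ge4^{-\lambda}$. Hence $\delta\ell^2/J\ge y^216^{-y}\ge1/32$. □

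The dependence on $H$ in Theorem 4.1 is also optimal at every scale, and one profile shows this for all scales.

**COROLLARY 5.1.** *Let $p(r,t)=(t-r+1)^{-1/2}$ when $t-r+1\le n^2/4$, and let $p(r,t)=0$ otherwise. Let $\ell$ be a power of $4$ with $16\le\ell\le n^2/8$. Every reservoir has, at some time, a horizon with $H\le3\sqrt\ell$ and error at least $(\log_4\ell-4)/6800$.*

PROOF. We have $H(h,t)\le\min(n,2\sqrt h)$. Thus $p$ is a profile, and all horizons $h\le2\ell$ have $H\le3\sqrt\ell$. Take $t_0=\ell$. If $|e(\ell,t_0)|>\sqrt\ell$, we are done. Otherwise Lemma 5.1 applies with $J=3\sqrt\ell$ and $\delta=\frac12(2\ell)^{-3/2}$, for which $\delta\ell^2/J\ge1/17$. □

### 5.2 The Cost of Exact Inclusion Probabilities

Call a randomized reservoir *exact* if $\Pr[r\in S_t]=p(r,t)$ for all $r\le t$, as in Definition 2.1 of [1]. Exact reservoirs with $n$ slots exist for every finite profile, by the Birkhoff–von Neumann theorem applied to the matrix of Section 4. One might hope to obtain one by randomizing over accurate schedules. The next example rules this out.

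**THEOREM 5.2.** *Let $n\ge3$ and $0<\varepsilon<1$. There is a monotone profile on a finite stream, with $m(t)=\min(t,n)$, and there is a pair $(h,t)$, such that every exact reservoir with $n$ slots has $|e(h,t)|\ge n/4-1$ with probability at least $1-\varepsilon$.*

PROOF. Put $s=\lfloor(n-1)/2\rfloor$. Choose $\eta$ so that $1/\eta$ is a positive integer and $4s\eta\le\varepsilon$. The stream begins with consecutive groups $W_1,\dots,W_{4s}$. Group $W_j$ has $\eta^{-(4s-j)}$ points, each with *level* $\eta^{4s-j}/2$, so the levels in a group sum to $1/2$. Let $M$ be the number of points in all groups. Write $a_i=W_{2i-1}$ and $b_i=W_{2i}$, and let $x_i$ be the last point of $b_i$.

Every point enters with probability $1$. The probabilities are then lowered in two phases.

*First phase.* At each time $n<t\le t_0=n+M-2s$, remove one unit of probability in total. Always take it from the oldest point that is still above its level. The groups can supply exactly $M-2s=t_0-n$ units. When $t-1\le M$, the first $t-1$ points can supply at least $t-1-2s\ge t-n$ units, so only earlier arrivals are affected.

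*Second phase.* In each of the next $2s$ steps, *retire* two groups by multiplying their probabilities by $\eta$. Also lower the probability of point $M+1$ by $\eta$, so that one unit is removed in total. In the first $s$ steps, retire $(b_i,a_{s+i})$ for $i=1,\dots,s$. Then retire $(b_{s+i},a_{i+1})$ for $i=1,\dots,s-1$, and finally $(b_{2s},a_1)$. Every group is retired once.

The profile is monotone in the first phase because the levels are non-decreasing. In the second phase, a retired group $W_j$ with $j>1$ falls to the original level of $W_{j-1}$, and point $M+1$ keeps probability at least $1/2$. So the profile remains monotone.

Now consider an exact reservoir. For $t\ge n$ its size is at most $n$ and has mean $n$, so it is full almost surely. Also, a point is almost surely not evicted in a step that leaves its probability unchanged. Let $X(W)$ be the number of points of group $W$ present at time $t_0$.

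At time $n+x_i-i$, the first $x_i$ points are at their levels, and the other $n-i$ points have probability $1$. Thus exactly $i$ of the first $x_i$ points are present, and they remain until time $t_0$. Hence
$$X(a_i)+X(b_i)=1\qquad(1\le i\le2s). \tag{6}$$

Let $\mathcal E$ be the event that, at the final time, all groups are empty and point $M+1$ is present. It fails with probability at most $4s\cdot\eta/2+2s\eta\le\varepsilon$. On $\mathcal E$, each step of the second phase evicts exactly one point. That point comes from the two retiring groups, and its eviction leaves both of them empty. Hence the values of $X$ on every retiring pair sum to $1$. Together with (6), this gives
$$X(a_i)=X(a_{s+i})=X(a_{i+1})\qquad(1\le i<s).$$

At time $t=t_0+s$, the groups $b_1,\dots,b_s$ are retired and $a_1,\dots,a_s$ are untouched. On $\mathcal E$, the reservoir therefore holds either $0$ or $s$ of the first $x_s$ points. Their total probability is $s(1+\eta)/2$. Since the reservoir is full, the horizon $h=t-x_s$ has error at least $s(1-\eta)/2\ge n/4-1$. □

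For the same profile, Theorem 4.1 gives error at most $2\lceil\log_2n\rceil$ with the same number of slots.

## 6. CONCLUSIONS AND SUMMARY

When the bias is known in advance, the horizon error of a biased reservoir can be reduced to the logarithm of the horizon's own target count, regardless of the length of the stream. This order is optimal in the worst case. For the memory-less bias, the error falls from order $\sqrt n$ to order $\log n$ with a short cyclic table, and no policy does better by more than a constant factor.

The guarantee concerns counts rather than individual inclusion probabilities. Theorem 5.2 shows that the two requirements can be incompatible with exactly $n$ slots, but its proof does not cover reservoirs with spare slots. We also leave open the best accuracy when the bias is revealed online, and the memory needed to generate the schedule for a general bias.
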